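\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of the Comparison between\\
Branch-and-Bound and Lift-and-Project Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of a theorem of
Cornu\'ejols and Dubey, which places branch-and-bound trees of height $k$
between two lift-and-project operators. The inclusions take one induction.
All the separations come from one polytope, the convex hull of a facet of the
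$n$-cube and $n+1$ further points. It makes both inclusions strict for every
$2\le k\le n-1$. Two rounds of lift-and-project give its integer hull, while
all trees of height $n-1$ together do not. Finally, a pigeonhole argument
reproves the accompanying lower bound on the number of leaves, with the
exponent $(n-1)/6$ raised to $\lfloor (n-1)/2\rfloor$.
\end{abstract}

\section{Introduction}

A linear relaxation of a 0/1 program can be tightened by branching or by
cutting, and it is natural to ask how the two compare. Let $P\subseteq[0,1]^n$
be a polytope, with integer hull $P_I:=\conv(P\cap\{0,1\}^n)$. Cornu\'ejols and
Dubey \cite{CD23} study three sets between $P_I$ and $P$. The set $L^k(P)$
results from $k$ rounds of lift-and-project. The set $T^k(P)$ consists of the
points that no branch-and-bound (BB) tree of height at most $k$ cuts off. The
set $B^k(P)$ consists of the points that survive the convexification of any $k$
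variables, in the sense of Balas, Ceria and Cornu\'ejols \cite{BCC93}.

Their main result, Theorem 8 of \cite{CD23}, is that
\[
L^k(P)\subseteq T^k(P)\subseteq B^k(P),
\]
that each inclusion can be strict, and that for $n\equiv1\pmod 6$ some polytope
satisfies $P_I=L^2(P)\subsetneq T^{(n-1)/6}(P)$.\footnote{Theorem numbers and
comparisons refer to the arXiv version of \cite{CD23}. We have not seen the
text of the journal version.} They deduce the last statement from their
Theorem 7, which makes the same claim for trees with at most $2^{(n-1)/6}$
leaves.

The following example shows the idea of our proof.

\begin{example}\label{ex}
Let $P$ be the convex hull of the facet $F=\{x\in[0,1]^n:x_n=0\}$ and the
points $e_n+\frac12e_i$, $i<n$. A point of $P$ with $x_n=1$ has
$x_1+\dots+x_{n-1}=\frac12$, so on this face the disjunction on $x_i$ forces
$x_i=0$. The first round of lift-and-project therefore removes the whole face,
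and the second leaves only $F=P_I$.

Now take any tree of height at most $n-2$. The leaf containing $e_n$ has a free
variable $x_i$ with $i<n$, so it keeps the point $y=e_n+\frac12e_i$. The
antipodal point $\ones-y$ lies in $F$. Hence the tree does not cut off their
midpoint $\frac12\ones$, and this point is the same for every tree.
\end{example}

The proof in \cite{CD23} shows by induction that $L^k$ commutes with fixing a
variable, and obtains the first inclusion by a second induction. It uses two
different polytopes for the separations. The bound on height passes through the
bound on leaves, which rests on stable sets in disjoint triangles and a case
analysis of the tree. Each separation ends with the height lemma of Dash,
G\"unl\"uk and Molinaro \cite{DGM15}, which supplies a point common to all the
relaxations. Our proof has one induction and one polytope. It writes the common
points down, does not need the bound on leaves, and uses no outside result. It
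also reaches the optimal height $n-1$, which a remark in Section 6 of
\cite{CD23} announces without a construction or proof.

Several ingredients come from earlier work. From \cite{CD23} we keep the idea
of placing a full facet of the cube opposite a face with no integer points. Our
separation of $T^k$ from $B^k$ adapts their three-dimensional example and its
tree. Edge midpoints around one vertex of the cube are familiar from lower
bounds on rank; see Cook and Dash \cite{CD01}. Basu, Conforti, Di Summa and
Jiang \cite{BCDJ23}, extending work of Dash, showed that lift-and-project cuts
can simulate a BB tree, and they proved an exponential gap on disjoint
triangles. Cheng and Basu \cite[Lemma 3.2]{CB26} extended that lower bound to
other blocks. Our bound on leaves also uses blocks. Its counting step, that no
two points of a chosen set may share a leaf, is a known device; see
\cite{DDM23,DS21} and the hiding sets of \cite{KW15}.

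In Section \ref{sec:prelim}, we define the relaxations and record the two
halves of Example \ref{ex} as lemmas.

In Section \ref{sec:leaves}, we prove the bound on the number of leaves.

In Section \ref{sec:height}, we prove the main theorem. That section can be
read without Section \ref{sec:leaves}.

\section{Relaxations}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector, and $\ones$ for
the all-ones vector. A positively weighted average of numbers in $[0,1]$ equals
$0$ only if they all do, and likewise for $1$. This gives the standard identity
\begin{equation}\label{eq:face}
\conv(S)\cap G=\conv(S\cap G)
\qquad\text{for every $S\subseteq[0,1]^n$ and every face $G$ of $[0,1]^n$.}
\end{equation}

\subsection{Branch-and-Bound Trees}

We use the model of \cite{CD23}, phrased in terms of faces of the cube.

\begin{definition}
A \emph{BB tree} $\T$ is a rooted binary tree in which each node $v$ carries a
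face $G_v$ of $[0,1]^n$. The root carries the whole cube. An internal node $v$
\emph{branches} on a variable $x_j$ that is free on $G_v$, and its children
$v^0,v^1$ carry $G_v\cap\{x:x_j=0\}$ and $G_v\cap\{x:x_j=1\}$.
\begin{itemize}
\item The \emph{height} $h(v)$ is the number of variables fixed on $G_v$, and
$h(\T):=\max_v h(v)$.
\item For a polytope $P\subseteq[0,1]^n$, we put
\[
\T(P):=\conv\Big(\bigcup_{v\text{ leaf of }\T}(P\cap G_v)\Big),
\qquad
T^k(P):=\bigcap_{h(\T)\le k}\T(P).
\]
\end{itemize}
\end{definition}

We say that $x$ \emph{lies in} the leaf $v$ if $x\in G_v$. Each 0/1 point lies
in exactly one leaf, so $P_I\subseteq\T(P)\subseteq P$. Also,
$T^{k+1}(P)\subseteq T^k(P)$.

\subsection{Lift-and-Project Operators}

For $J\subseteq[n]$, let
$P_J:=\conv\{x\in P:x_j\in\{0,1\}\text{ for all }j\in J\}$. Define
\[
B^k(P):=\bigcap_{|J|=k}P_J,\qquad L(P):=B^1(P),\qquad
L^k(P):=L(L^{k-1}(P)),
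\]
where $L^0(P):=P$. All these sets are convex and lie between $P_I$ and $P$.

Our examples contain the facet $F:=\{x\in[0,1]^n:x_n=0\}$, and we need two
facts about such sets. The first takes the place of the height lemma. For
$0\le k\le n-1$ and $t\ge0$, write
\[
w^k(t):=\tfrac12(e_1+\dots+e_k)+te_n .
\]

\begin{lemma}\label{lem:mid}
Let $K$ be convex, with $F\subseteq K\subseteq[0,1]^n$. If $K$ contains a point
$y$ with $y_n\ge2t$ and $y_j=0$ for $k<j<n$, then $w^k(t)\in K$.
\end{lemma}

\begin{proof}
The midpoint of $y$ and $(1-y_1,\dots,1-y_k,0,\dots,0)\in F$ is $w^k(y_n/2)$.
The segment from this point to $w^k(0)\in F$ contains $w^k(t)$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $P$ be a polytope with $F\subseteq P\subseteq[0,1]^n$, and let
$Q=\{x\in P:x_n=1\}$. Suppose $g_1,\dots,g_m$, with $m<n$, are linear functions
such that every $x\in Q$ satisfies
\[
\sum_{i=1}^m g_i(x)>0,
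\qquad\text{and}\qquad g_i(x)\le0\ \text{ whenever }x_i\in\{0,1\}.
\]
Then $L^2(P)=P_I=F$.
\end{lemma}

\begin{proof}
Suppose $x\in L(P)$ has $x_n=1$. For each $i\in[m]$, identity \eqref{eq:face}
writes $x$ as a convex combination of points of $Q$ whose $i$th coordinate is
$0$ or $1$, so $g_i(x)\le0$. Summing over $i$ contradicts $x\in Q$. Thus $L(P)$
has no point with $x_n=1$, and the disjunction on $x_n$ gives
$L^2(P)\subseteq F\subseteq P_I\subseteq L^2(P)$.
\end{proof}

\section{Trees with Few Leaves}\label{sec:leaves}

In this section, we give a polytope that two rounds of lift-and-project reduce
to its integer hull, although cutting off the center of the cube takes
exponentially many leaves.

\begin{theorem}\label{thm:leaves}
Let $n\ge3$ and $m=\lfloor(n-1)/2\rfloor$. There is a polytope
$P\subseteq[0,1]^n$ with $L^2(P)=P_I$ such that
$\frac12\ones\in\T(P)\setminus P_I$ for every BB tree $\T$ with fewer than
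$2^m$ leaves.
\end{theorem}

\begin{proof}
Put $g_i(x)=x_i-x_{m+i}$ for $i\in[m]$, and let
\[
P=\Big\{x\in[0,1]^n:\ g_i(x)\le2-x_i-x_n\ \text{ for }i\in[m],\quad
\sum_{i=1}^m g_i(x)\ge\big(m+\tfrac12\big)x_n-m\Big\}.
\]
These inequalities hold throughout $F$. When $x_n=1$, they read
$g_i(x)\le1-x_i$ and $\sum_i g_i(x)\ge\frac12$. Since also $g_i(x)\le x_i$,
Lemma \ref{lem:two} gives $L^2(P)=P_I=F$.

There are $2^m$ points of the form $(a,a,1,\dots,1)$ with $a\in\{0,1\}^m$, so
two of them lie in the same leaf $v$ of $\T$. For some $i\in[m]$ they differ in
both $x_i$ and $x_{m+i}$, so both variables are free on $G_v$. Take either
point and change this pair of coordinates to $(\frac12,0)$. The resulting point
$y\in G_v$ has $y_n=1$, $g_i(y)=\frac12=1-y_i$, and $g_j(y)=0$ for $j\ne i$.
Hence $y\in P\cap G_v\subseteq\T(P)$. As $\ones-y\in F\subseteq\T(P)$, we get
$\frac12\ones\in\T(P)\setminus F$.
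\end{proof}

\begin{remark}
Theorem \ref{thm:leaves} implies Theorem 7 of \cite{CD23} for $n=7,13,\dots$,
because then $2^{(n-1)/6}<2^m$. In the remaining case $n=1$, the only tree
allowed is a single node, and $P=[0,\frac12]$ works.
\end{remark}

\section{Trees of Small Height}\label{sec:height}

In this section, we prove the main theorem in the following sharp form.

\begin{theorem}\label{thm:main}
For every polytope $P\subseteq[0,1]^n$ and every $k\in[n]$,
\[
L^k(P)\subseteq T^k(P)\subseteq B^k(P).
\]
Moreover, for every $n\ge1$ there is a single polytope $P\subseteq[0,1]^n$ for
which both inclusions are strict for all $2\le k\le n-1$, and
$P_I=L^2(P)\subsetneq T^k(P)$ for all $0\le k\le n-1$.
\end{theorem}

\begin{remark}
The case $k=(n-1)/6$ of the last assertion is the separation in Theorem 8 of
\cite{CD23}. That theorem also prints the two inclusions with the sign
$\subsetneq$. As in its proof, this has to mean that they are strict for some
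polytopes, since all three sets agree when $P=P_I$. Our range of $k$ is the
largest possible: the three sets always agree for $k=1$, where $L=B^1$, and for
$k=n$, where $B^n(P)=P_I$.
\end{remark}

We first prove the inclusions, and then the two separations.

\begin{lemma}\label{lem:incl}
$L^k(P)\subseteq T^k(P)\subseteq B^k(P)$ for every polytope
$P\subseteq[0,1]^n$ and every $k\in[n]$.
\end{lemma}

\begin{proof}
The complete tree on the variables of $J$ has height $|J|$ and yields $P_J$.
This proves the second inclusion.

For the first, fix $\T$ with $h(\T)\le k$. We show, from the leaves up, that
\[
L^{k-h(v)}(P)\cap G_v\subseteq\T(P)\qquad\text{for every node }v.
\]
At a leaf this holds because $L^{k-h(v)}(P)\subseteq P$. Suppose $v$ branches
on $x_j$, and put $r=k-h(v)\ge1$. By definition,
$L^r(P)\subseteq\conv\{x\in L^{r-1}(P):x_j\in\{0,1\}\}$. So \eqref{eq:face} and
the claim for the two children give
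\[
L^r(P)\cap G_v\subseteq\conv\big(L^{r-1}(P)\cap(G_{v^0}\cup G_{v^1})\big)
\subseteq\T(P).
\]
At the root, the claim reads $L^k(P)\subseteq\T(P)$.
\end{proof}

For the next two lemmas, let $n\ge2$ and add two points to the polytope of
Example \ref{ex}:
\begin{equation}\label{eq:P}
\begin{gathered}
P=\conv\big(F\cup\{p^1,\dots,p^n,q\}\big),\\
p^i=e_n+\tfrac12e_i\quad(i<n),\qquad p^n=\tfrac15e_n,\qquad
q=e_1+\tfrac12e_n .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:TB}
For $2\le k\le n-1$, the polytope \eqref{eq:P} satisfies
$w^k(\frac14)\in B^k(P)\setminus T^k(P)$.
\end{lemma}

\begin{proof}
The $k+1$ points $p^1,\dots,p^k,q$ have one fractional coordinate each, in the
distinct positions $1,\dots,k,n$. So if $|J|=k$, one of them belongs to $P_J$,
and Lemma \ref{lem:mid} gives $w^k(\frac14)\in P_J$.

Now let $\T$ branch on $x_1$ at the root, then on $x_n$ if $x_1=1$, and on all
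of $x_2,\dots,x_k$ if $x_1=0$. Its height is $k$, and none of
$p^1,\dots,p^k,q$ lies in a leaf. By \eqref{eq:face}, applied to each leaf,
$\T(P)\subseteq\conv(F\cup\{p^{k+1},\dots,p^n\})$. The inequality
\[
x_n\le\tfrac15+2\sum_{k<j<n}x_j
\]
holds on $F$ and at $p^{k+1},\dots,p^n$, but fails at $w^k(\frac14)$.
\end{proof}

\begin{lemma}\label{lem:LT}
The polytope \eqref{eq:P} satisfies $P_I=L^2(P)\subsetneq T^{n-1}(P)$.
\end{lemma}

\begin{proof}
By \eqref{eq:face}, $\{x\in P:x_n=1\}=\conv\{p^1,\dots,p^{n-1}\}$. On this set
$x_1+\dots+x_{n-1}=\frac12$, so none of these coordinates equals $1$. Lemma
\ref{lem:two}, with $g_i(x)=x_i$ for $i<n$, gives $L^2(P)=P_I=F$.

Let $h(\T)\le n-1$. The leaf containing $e_n$ has a free variable $x_i$, with
$i\in[n]$. Since $p^i$ differs from $e_n$ only in coordinate $i$, it lies in
the same leaf, so $p^i\in\T(P)$. Its last coordinate is at least $\frac15$, and
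Lemma \ref{lem:mid} gives $w^{n-1}(\frac1{10})\in\T(P)$. Hence
$w^{n-1}(\frac1{10})\in T^{n-1}(P)\setminus F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:incl} gives the inclusions. For $n=1$, take $P=[0,\frac12]$, so
that $L^2(P)=P_I=\{0\}$ and $T^0(P)=P$. For $n\ge2$, take the polytope
\eqref{eq:P}. By Lemma \ref{lem:LT},
$P_I=L^2(P)\subsetneq T^{n-1}(P)\subseteq T^k(P)$ for all $k\le n-1$. If also
$k\ge2$, then $L^k(P)=P_I$, so the first inclusion is strict. The second is
strict by Lemma \ref{lem:TB}.
\end{proof}

\end{document}
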